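# One Bit Hidden for One Round: Limits of Public-State Decomposition for Exact Game Solving

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored-observation stochastic games (FOSGs) record which information is public, so that a game can be decomposed along its public states. The general method for solving a two-player zero-sum FOSG exactly is nevertheless a linear program over its exponentially large unrolled tree. We show that this cost is unavoidable even in simultaneous-move games where every public set has at most two histories and the only hidden bit is disclosed after one round. For such games without loops, deciding whether the value is positive is EXP-complete. With $n$ world states it takes time $2^{\Omega(n)}$, unconditionally, which matches the sequence form for bounded action sets. With loops, the problem is undecidable even if each round ends the game with probability at least $1/2$, and one such game has no computable Nash equilibrium. If public sets have a single history, both problems are in PSPACE. Our lower bounds concern exact and high-precision solutions, not coarse approximation.

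## 1. Introduction

Planning against an opponent becomes much harder when part of the situation is hidden. A successful response has been to cut the game along public information and reason about the pieces separately [2, 3]. The FOSG model of Kovařík, Schmid, Burch, Bowling and Lisý [1] is designed for this purpose.

That paper describes two approaches to zero-sum FOSGs with complementary strengths. The sequence-form linear program is exact, but it works on the unrolled tree, which can be exponential in the number of world states. Decomposition passes only a range and a vector of values between a subgame and the rest of the game, but the resulting algorithm, CFR-D, is approximate. The paper also mentions the structure of value functions in games whose secrets last only a few moves [1, Section 4.1].

It is natural to hope for an exact method whose cost depends only mildly on the number of world states when public sets are small and secrets are short-lived. We show that no such method exists, even when one player hides one bit for one round.

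### Outline and Contributions

Section 2 defines this class of *one-bit games*. Their value functions are convex functions of a single real variable. Section 3 shows that differences of these functions can be composed with each other at a constant cost in world states. Section 4 derives the middle column of the table below. The other columns follow from known results.

| Problem | One history per public set | One-bit games | All FOSGs |
|---|---|---|---|
| Acyclic: is the value positive? | in PSPACE | **EXP-complete** | in EXP |
| Acyclic: value within $\varepsilon$, given in binary | polynomial time | **PSPACE-hard** | exponential time |
| Stopping: is the value positive? | in PSPACE | **r.e.-complete** | r.e. |

Here "r.e." means recursively enumerable. We also construct one-bit games with a transcendental value, with no computable equilibrium, and with doubly exponentially many linear pieces in a value function. Section 5 discusses related work. The proofs are in the appendix.

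## 2. Games with One Hidden Bit

### 2.1. Background

In a FOSG [1], the active players choose actions simultaneously and receive rewards, and the world moves to a random new state. Each transition emits private observations and a public one. Players remember their own actions and observations. A **public state** is a sequence of public observations, and its **public set** consists of the histories that produce it.

All our games are finite, two-player and zero-sum, with rational data given explicitly. Player 1 maximizes the total reward, and $|G|$ denotes the encoding length. A game is **acyclic** if no world state can recur. It is **stopping** if every transition after the first ends the game with positive probability. In both cases the value $\operatorname{val}(G)$ and optimal strategies exist, by the minimax theorem, truncation and compactness.

If every public set is a singleton, the players observe the whole history. The values of the world states are then the unique solution of Shapley's equations [4]. Hence they are algebraic, there are stationary optimal strategies with algebraic probabilities, and $\operatorname{val}(G)>0$ can be decided in PSPACE [5]. In the acyclic case, backward induction with rounding finds the value within $\varepsilon$ in time polynomial in $|G|$ and $\log(1/\varepsilon)$.

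### 2.2. Description of the Model

Informally, Player 2 writes down three signs in each round. Chance publicly selects one of them to stay covered until the next round, and everything else is shown at once.

**Definition 2.1 (One-bit game).** A one-bit game has a finite set $Q$ of **positions**. Each $q\in Q$ comes with nonempty sets $A_q$ and $C_q$, where $|A_q|\le4$ and $|C_q|\le2$. For $a\in A_q$ and $c\in C_q$, it also comes with the following rational data:

- a number $\rho_a$ and an affine function $r_{ac}:\mathbb R^3\to\mathbb R$;
- numbers $p_{ac}(q',i)\ge0$ for $q'\in Q$ and $i\in\{1,2,3\}$, with sum at most $1/2$, of which at most three are nonzero.

A round in position $q$ with **hidden sign** $\sigma\in\{\pm1\}$ proceeds as follows.

1. Player 1 picks $a\in A_q$. Simultaneously, Player 2 picks $c\in C_q$ and $s\in\{\pm1\}^3$.
2. Player 1 receives the unobserved reward $\rho_a\sigma+r_{ac}(s)$.
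3. With probability $p_{ac}(q',i)$, play moves to $q'$ with hidden sign $s_i$. With the remaining probability, it ends.
4. The public observation lists $\sigma$, $a$, $c$, the result of the draw, and all coordinates of $s$ other than the new hidden sign.

Play starts in a designated position $q_0$ with $\sigma=1$.

This is a stopping FOSG whose world states are the triples $(q,i,\sigma)$, an initial state and a terminal state. There are no private observations. The public state determines the history up to one bit of Player 2's latest action, so **every public set has at most two histories**. Player 2 knows the whole history, and Player 1 knows the public state.

### 2.3. Ranges and Values

Let $I=[-1,1]$. A range at a public state amounts to a number $x\in I$, the mean of the hidden sign. Given functions $V_q:I\to\mathbb R$, a distribution $\pi\in\Delta C_q$ and vectors $y_c\in I^3$, put
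$$B_q(x,\pi,y,a)=\rho_ax+\sum_c\pi_c\Big(r_{ac}(y_c)+\sum_{q',i}p_{ac}(q',i)\,V_{q'}(y_{c,i})\Big).$$

**Lemma 2.2.** *Suppose that the functions $V_q$ are continuous and convex, and that*
$$V_q(x)=\min_{\pi,y}\max_aB_q(x,\pi,y,a)\qquad(q\in Q,\ x\in I).\tag{2.1}$$
*Then the game started in $q$, with a hidden sign of mean $x$ that is shown only to Player 2, has value $V_q(x)$.*

## 3. Computing with Value Functions

### 3.1. Systems of Convex Functions

We build games from equations. Let $\mathcal K$ be the set of convex 1-Lipschitz functions $I\to I$.

**Definition 3.1 (System).** A system is a finite set of **symbols** $\Phi$, each with an equation
$$\Phi(x)=\min_{y\in I}\max_{j\in\{1,2\}}E_j(x,y),\qquad E_j(x,y)=\ell_j(x,y)+\sum_{k=1}^3w_{jk}\,\Phi_{jk}\big(z_{jk}(x,y)\big).$$
Here the $\Phi_{jk}$ are symbols, and each $z_{jk}$ is one of the two coordinate projections. The weights $w_{jk}\ge0$ are rational with $\sum_kw_{jk}\le1/2$. Each $\ell_j$ is rational and affine with $|\ell_j|\le1/2$ on $I^2$. The system is **acyclic** if its symbols can be ordered so that only earlier symbols receive positive weight in each equation.

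If all $\Phi_{jk}$ lie in $\mathcal K$, then $E_j$ is jointly convex, bounded by $1$ in absolute value, and 1-Lipschitz in $x$. The right-hand sides therefore preserve $\mathcal K$. They also form a $\frac12$-contraction in the supremum norm. Every system thus has a unique solution in $\mathcal K$, and we identify each symbol with its function.

**Proposition 3.2 (Systems as games).** *Given a system with $k$ symbols, two of its symbols $P,M$, and a rational $x_0\in I$, one can construct in polynomial time a one-bit game $G(P,M,x_0)$ with $2k+1$ positions and value*
$$\tfrac14\big(P(x_0)-M(x_0)\big).$$
*Every symbol is the value function of some position. The game is acyclic if the system is, and $x_0$ affects only the rewards of the first round.*

### 3.2. Composition

We say that a pair of symbols $(P,M)$ **represents** the function $P-M$. Swapping the pair represents its negative. A number $\theta\in(0,1]$ is **available** if both $x\mapsto\theta x$ and $x\mapsto-\theta x$ are symbols. Two equations make any rational $\theta\in(0,1/2]$ available. The purpose of this notion is to handle numbers too small to write down.

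**Lemma 3.3 (Operations).** *Let $F$ and $F'$ be represented and let $\theta$ be available. Each of the following takes $O(1)$ new equations and creates no new cycle:*

1. *representing $\alpha F+\beta F'$, for rationals with $|\alpha|+|\beta|\le1/2$;*
2. *representing $\frac14\max(F,F')$ or $\frac14\min(F,F')$;*
3. *obtaining the symbol $\theta\Psi/8$ from a symbol $\Psi$;*
4. *representing $\frac{\theta}{64}F\circ\tau$, if $\tau:I\to I$ and $\theta\tau$ is represented.*

An **expression** is built from rational affine functions of $x$ and terms $F(\tau(x))$, using rational linear combinations, $\max$ and $\min$. Here $F$ is a represented function, and $\tau:I\to I$ is given by an expression without such terms. Every continuous piecewise linear function with rational data is an expression, since it is an affine function plus a combination of functions $\max(0,x-t)$.

**Lemma 3.4 (Expressions and recursion).** *Let $e$ be an expression. For every sufficiently small rational $\gamma>0$, the function $\gamma e$ can be represented with $O(\text{length of }e)$ new equations and no new cycle. The threshold for $\gamma$ depends only on the number of operations in $e$ and a bound on its coefficients.*

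*Moreover, let $e_1,\dots,e_d$ be expressions that may mention unknown functions $F_1,\dots,F_d$. For every sufficiently small rational $\gamma>0$, some system represents functions satisfying $F_i=\gamma e_i$ for all $i$.*

Composing a map with itself doubles the number of its iterations. This is the source of the exponential lower bound.

**Corollary 3.5 (Iteration).** *Let $\tau:I\to I$, let $\theta$ be available, and let $\theta\tau$ be represented. Then a positive multiple of the $2^k$-fold iterate of $\tau$ can be represented with $O(k)$ new equations and no new cycle.*

**Example 3.6 (A large value function on two histories).** The $2^k$-fold iterate of $\tau(x)=1-2|x|$ has $2^{2^k}-1$ breakpoints. One of the two symbols given by Corollary 3.5 has at least half of them. By Proposition 3.2, an acyclic one-bit game with $n$ world states can therefore have a value function with $2^{2^{\Omega(n)}}$ linear pieces.

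## 4. Lower Bounds

### 4.1. Games without Loops

**Theorem 4.1 (The unrolled tree is optimal up to a polynomial).** *Deciding whether $\operatorname{val}(G)>0$ for an acyclic one-bit game is EXP-complete. For games with $n$ world states, it can be done in time $2^{O(n)}\operatorname{poly}(|G|)$. There is a constant $\kappa>0$ such that no deterministic algorithm does it in time $2^{\kappa n}\operatorname{poly}(|G|)$.*

The proof stores the tape of a Turing machine in the digits of a range and applies Corollary 3.5 to the map that updates one cell.

The theorem also limits the memory that decomposition can save. A root-to-leaf path of the public tree contains at most $2n$ histories. Even so, no exact algorithm runs in polynomial space unless PSPACE = EXP.

Simultaneous moves matter only for the constant two. The serialization of [1, Section 3.1] multiplies the number of world states by a constant and gives public sets of size at most $2\cdot4\cdot16=128$. The same lower bound therefore holds for serial FOSGs with public sets of that size.

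The positive values in Theorem 4.1 are doubly exponentially small. Hardness already appears with polynomially many digits of precision.

**Proposition 4.2.** *Computing the value of an acyclic one-bit game within a rational error $\varepsilon>0$, given in binary, is PSPACE-hard.*

High precision is necessary for these results. If rewards are bounded by $R\ge1$, a one-bit game can be truncated after $O(\log(R/\varepsilon))$ rounds. Its branching is bounded, so its value can be approximated in time polynomial in $|G|$ and $R/\varepsilon$.

### 4.2. Games with Loops

Call a strategy **computable** if an algorithm can approximate its action probabilities at any given information state to any given precision.

**Theorem 4.3.**

1. *Deciding whether $\operatorname{val}(G)>0$ for a one-bit game is r.e.-complete, and hence undecidable. This holds for a family of games that differ only in their first-round rewards.*
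2. *Some one-bit game has a transcendental value.*
3. *In some one-bit game, Player 1 has no computable optimal strategy. In particular, that game has no computable Nash equilibrium.*

In this proof, the range holds only an input and a clock. The configuration of the simulated machine is held in differences between the values of positions.

## 5. Discussion

### 5.1. Related Work

EXP-hardness is known for zero-sum games with a polynomial-time referee [6, 7]. Those constructions keep long strings private, so their public sets are exponentially large. For POMDPs, the finite-horizon problem is PSPACE-complete [8] and the discounted threshold problem is undecidable [9]. For probabilistic automata, undecidability persists with a fixed number of states [10]. Recently, Bovy et al. [11] proved PSPACE-hardness for POMDPs whose state is revealed at random times.

These one-player results rely on information that can stay hidden for a long time. With a fixed delay, a one-player problem reduces to a finite MDP [12]. At the other end, Asadi and Chatterjee [13] proved PosSLP-hardness for fully observed concurrent games, whose value problem lies in PSPACE. We know of no earlier EXP-hardness result for public sets of bounded size, and of no earlier undecidability result for zero-sum stopping games with bounded delay.

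Games with an information lag go back at least to Scarf and Shapley [14]. One-bit games are one-sided in the sense of Horák et al. [15], and Lemma 2.2 is a specialized form of the Bellman equation for that class.

Several of our tools also have precedents. Encoding numbers in one player's probabilities, which the opponent checks, appears in [6]. Closure of differences of convex functions under composition is due to Hartman [16]. The positions that realize conjugate functions follow the idea of De Meyer's dual game [17]. Simulating machines by piecewise linear maps is classical [18], as is complicated behaviour in convex dynamic programs [19]. Our contribution is to carry out composition, including the scaling it needs, with constantly many world states and one briefly hidden bit.

### 5.2. Conclusion

Small public sets and prompt disclosure do not make exact solving easier in the worst case. With one history per public set, the classical theory of stochastic games applies. With two, the exact value problem is as hard as in arbitrary FOSGs, both in the acyclic and in the stopping case. We leave open the smallest public-set size at which this happens for serial games.

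## References

1. V. Kovařík, M. Schmid, N. Burch, M. Bowling, V. Lisý. Rethinking formal models of partially observable multiagent decision making. arXiv:1906.11110.
2. N. Burch, M. Johanson, M. Bowling. Solving imperfect information games using decomposition. AAAI, 2014.
3. N. Brown, A. Bakhtin, A. Lerer, Q. Gong. Combining deep reinforcement learning and search for imperfect-information games. NeurIPS, 2020.
4. L. S. Shapley. Stochastic games. PNAS, 1953.
5. J. Canny. Some algebraic and geometric computations in PSPACE. STOC, 1988.
6. J. Feigenbaum, D. Koller, P. Shor. A game-theoretic classification of interactive complexity classes. Structure in Complexity Theory, 1995.
7. U. Feige, J. Kilian. Making games short. STOC, 1997.
8. C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. Math. Oper. Res., 1987.
9. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. Artif. Intell., 2003.
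10. V. Blondel, V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. Theory Comput. Syst., 2003.
11. E. Bovy, C. Probine, M. Suilen, U. Topcu, N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010.
12. E. Altman, P. Nain. Closed-loop control with delayed information. SIGMETRICS, 1992.
13. A. Asadi, K. Chatterjee. The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447.
14. H. Scarf, L. S. Shapley. Games with partial information. Contributions to the Theory of Games III, 1957.
15. K. Horák, B. Bošanský, V. Kovařík, C. Kiekintveld. Solving zero-sum one-sided partially observable stochastic games. arXiv:2010.11243.
16. P. Hartman. On functions representable as a difference of convex functions. Pacific J. Math., 1959.
17. B. De Meyer. Repeated games, duality and the central limit theorem. Math. Oper. Res., 1996.
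18. P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. Theoret. Comput. Sci., 1994.
19. M. Boldrin, L. Montrucchio. On the indeterminacy of capital accumulation paths. J. Econom. Theory, 1986.
20. D. Koller, N. Megiddo, B. von Stengel. Fast algorithms for finding randomized strategies in game trees. STOC, 1994.
21. S. Travers. The complexity of membership problems for circuits over sets of integers. Theoret. Comput. Sci., 2006.
22. M. Minsky. Computation: Finite and Infinite Machines. Prentice-Hall, 1967.
23. H. Rogers. Theory of Recursive Functions and Effective Computability. McGraw-Hill, 1967.

## Appendix A. From Systems to Games

### Proof of Lemma 2.2

We take $V$ to be zero once the game has ended.

*Upper bound.* Player 2 maintains a number $x_t$ determined by the public state, starting from $x$. In round $t$, she takes any minimizer $(\pi,y)$ of (2.1) at $(q_t,x_t)$. She draws $c\sim\pi$, and then draws the signs $s_k$ with means $y_{c,k}$, independently of each other and of the past. If chance keeps coordinate $i$, she sets $x_{t+1}=y_{c,i}$.

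By independence, $x_t$ is the conditional mean of the hidden sign given the public state. Given that state and Player 1's action $a_t$, the reward plus $V_{q_{t+1}}(x_{t+1})$ therefore has expectation $B_{q_t}(x_t,\pi,y,a_t)$. The functions $V_q$ are bounded, and the game survives $t$ rounds with probability at most $2^{-t}$. Telescoping gives, for every strategy of Player 1,
$$\mathbb E[\text{total reward}]=V_q(x)-\mathbb E\sum_tg_t,\qquad g_t=V_{q_t}(x_t)-B_{q_t}(x_t,\pi,y,a_t)\ge0.\tag{A.1}$$

*Lower bound.* Fix any strategy of Player 2. We define a response round by round. Conditionally on the public state, let $x_t$ be the mean of the hidden sign, $\pi$ the law of $c$, and $y_c$ the mean of $s$ given $c$ (arbitrary if $\pi_c=0$). By (2.1), Player 1 has an action $a$ with $B_{q_t}(x_t,\pi,y,a)\ge V_{q_t}(x_t)$, and he plays it.

Given $a$ and $c$, the draw of $(q',i)$ is independent of $s$ and of the old hidden sign. So, given also this draw, $x_{t+1}$ has mean $y_{c,i}$. By Jensen's inequality, $V_{q'}(x_{t+1})$ has conditional expectation at least $V_{q'}(y_{c,i})$. The reward plus $V_{q_{t+1}}(x_{t+1})$ thus has conditional expectation at least $V_{q_t}(x_t)$. Telescoping shows that the response earns at least $V_q(x)$. ∎

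### Proof of Proposition 3.2

For $\Phi\in\mathcal K$ and $\lambda\in I$, let $\Phi^*(\lambda)=\max_{u\in I}(\lambda u-\Phi(u))$. This function is continuous and convex. For every $z\in I$,
$$\min_{y\in I}\big(|z-y|+\Phi(y)\big)=\Phi(z),\qquad\min_{y\in I}\big(\Phi^*(y)-yz\big)=-\Phi(z).\tag{A.2}$$
The first identity is the Lipschitz property. In the second, "$\ge$" holds by definition. Equality holds at a subgradient of $\Phi$ at $z$, which can be chosen in $I$.

For each symbol we create positions $[\Phi]$ and $[\Phi^*]$. We check that (2.1) holds with $V_{[\Phi]}=\Phi$ and $V_{[\Phi^*]}=\Phi^*$.

*Position $[\Phi]$.* The set $C$ is a singleton. Player 1 picks $(j,e)\in\{1,2\}\times\{\pm1\}$ and receives
$$e(\sigma-s_1)+\ell_j(s_1,s_2).$$
For each $k$, with probability $w_{jk}$, play moves to $[\Phi_{jk}]$ and keeps the coordinate of $(s_1,s_2)$ selected by $z_{jk}$. The right-hand side of (2.1) is
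$$\min_{y_1,y_2}\Big(|x-y_1|+\max_jE_j(y_1,y_2)\Big)=\min_{y_1}\big(|x-y_1|+\Phi(y_1)\big)=\Phi(x).$$

*Position $[\Phi^*]$.* Now Player 2 picks $j\in C=\{1,2\}$. Player 1 picks $(u,v)\in\{\pm1\}^2$ and receives
$$u\sigma-\ell_j(u,v)-\sum_kw_{jk}\,s_k\,z_{jk}(u,v).$$
With probability $w_{jk}$, play moves to $[\Phi_{jk}^*]$ and keeps $s_k$. The right-hand side of (2.1) at $\lambda$ is
$$\min_{\pi,y}\max_{u,v}\Big\{\lambda u+\sum_j\pi_j\Big(-\ell_j(u,v)+\sum_kw_{jk}\big(\Phi_{jk}^*(y_{j,k})-y_{j,k}z_{jk}(u,v)\big)\Big)\Big\}.$$
The expression is affine in $(u,v)$, so the maximum may be taken over $I^2$. Substitute $\eta_{jk}=\pi_jy_{j,k}$. The perspective $\pi_j\Phi_{jk}^*(\eta_{jk}/\pi_j)$, taken to be zero at $\pi_j=0$, is continuous and convex on $\{|\eta_{jk}|\le\pi_j\}$. The expression is therefore continuous and convex in $(\pi,\eta)$ on a compact convex set, and the minimax theorem lets us exchange $\min$ and $\max$. Minimizing first over $y$ by (A.2), and then over $\pi$, gives
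$$\max_{u,v\in I}\Big(\lambda u-\max_jE_j(u,v)\Big)=\max_{u\in I}\big(\lambda u-\Phi(u)\big)=\Phi^*(\lambda).$$

*Position $q_0$.* The set $C$ is a singleton. Player 1 picks $e\in\{\pm1\}$ and receives $\frac14\big(e(x_0-s_1)-x_0s_2\big)$. With probability $1/4$ each, play moves to $[P]$ keeping $s_1$, or to $[M^*]$ keeping $s_2$. By (A.2), equation (2.1) holds with the constant function $V_{q_0}=\frac14(P(x_0)-M(x_0))$.

Lemma 2.2 now gives the claimed values. The remaining claims are clear from the construction. ∎

## Appendix B. The Operations

### Proof of Lemma 3.3

Let $F=P-M$ and $F'=P'-M'$. An equation may ignore $y$, and it may have $E_1=E_2$.

(1) After swapping pairs, we may assume that $\alpha,\beta\ge0$. Use $\alpha P+\beta P'$ and $\alpha M+\beta M'$.

(2) For the maximum, use $\frac14\max(P+M',P'+M)$ and $\frac14(M+M')$. The minimum follows by negation.

(3) Since $y\mapsto\theta y$ is a symbol, the following right-hand side is admissible:
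$$\tfrac18\min_{y\in I}\max\{\theta y,\ \theta y+\Psi(x)-y\}.$$
As $0<\theta\le1$, the maximum is nonincreasing for $y\le\Psi(x)$ and increasing afterwards. The minimum is attained at $y=\Psi(x)\in I$, which gives $\theta\Psi(x)/8$.

(4) Let $\theta\tau=P_\tau-M_\tau$. For $\Psi\in\{P,M\}$, obtain the symbol $\Psi'=\theta\Psi/8$ from (3), and add
$$\Psi''(x)=\tfrac18\min_{y\in I}\max\big\{2P_\tau(x)-\theta y+\Psi'(y),\ \ 2M_\tau(x)+\theta y+\Psi'(y)\big\}.$$
Each branch has three symbols, with total weight $1/2$. The maximum equals
$$P_\tau(x)+M_\tau(x)+\theta\,|\tau(x)-y|+\Psi'(y).$$
Since $\Psi'$ is $\theta$-Lipschitz, $y=\tau(x)$ is a minimizer. Hence
$$\Psi''=\tfrac18(P_\tau+M_\tau)+\tfrac{\theta}{64}\Psi\circ\tau.$$
The first term cancels in $P''-M''$. ∎

### Proof of Lemma 3.4

We use induction on $e$.

- If $e$ is affine, use the pair $(\gamma e,0)$, which is admissible for small $\gamma$.
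- If $e=\alpha e'+\beta e''$, represent $\gamma'e'$ and $\gamma'e''$ with $\gamma'=2\gamma(1+|\alpha|+|\beta|)$, and apply Lemma 3.3(1).
- If $e$ is the maximum or minimum of $e'$ and $e''$, represent $4\gamma e'$ and $4\gamma e''$, and apply Lemma 3.3(2).
- If $e=F\circ\tau$, take $\theta=64\gamma\le1/2$, make it available, represent $\theta\tau$, and apply Lemma 3.3(4).

These steps give the stated dependence of the threshold.

For the second part, introduce symbols $P_i,M_i$ and put $F_i=P_i-M_i$. Use the above construction to obtain pairs $(P_i',M_i')$ for $2\gamma e_i$. Close the system with the equations $P_i=P_i'/2$ and $M_i=M_i'/2$. The construction uses nothing about $P_i$ and $M_i$ except that they belong to $\mathcal K$. Its identities therefore hold for the solution of the completed system, and $F_i=\gamma e_i$. ∎

### Proof of Corollary 3.5

Lemma 3.3(4) with $F=\theta\tau$ represents $\theta'\,\tau\circ\tau$, where $\theta'=\theta^2/64$. Applying Lemma 3.3(3) to $\pm\theta x$ and multiplying by $1/8$ makes $\theta'$ available. Repeat this $k$ times. ∎

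## Appendix C. Proofs of the Lower Bounds

### Proof of Theorem 4.1

*Upper bound.* Consider an acyclic FOSG with at most $K$ joint actions per state. A history is determined by the states it visits and the action taken at each, so there are at most $(K+1)^n$ histories. The sequence form [20] solves the game in time polynomial in this number and $|G|$. One-bit games have $K\le64$.

*A machine as a recurrence.* Fix a deterministic one-tape Turing machine. We may assume that it starts in cell 1, never moves left of that cell, and erases its tape before rejecting. Given an input, choose $L=2^m$ so that the input length and the running time are both at most $L-4$.

Write each configuration as a row of $N=L-1$ letters, for the cells $0,\dots,N-1$, with the machine state attached to the scanned cell. Adopt the convention that an accepting head stays in place forever and a rejecting head vanishes. Identify the letters with even integers in $[0,b-2]$, where $b\ge16$ is a fixed even number and the blank is $0$.

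Concatenate the rows into a sequence $d_0,d_1,\dots$. A letter is a fixed function $f$ of the three nearest letters in the previous row. The first and last cell of every row are blank, so this rule also holds across row boundaries. Thus
$$d_{t+L}=f(d_t,d_{t+1},d_{t+2})\qquad(t\ge0).$$
Put $x_t=\sum_{i=0}^{L-1}d_{t+i}\,b^{-i-1}$ and $\delta=b^{-L}$. Then
$$x_{t+1}=bx_t-d_t+\delta f(d_t,d_{t+1},d_{t+2}).\tag{C.1}$$
The number $x_0$ has bit length linear in the input length, since its remaining digits are blanks. The window at $t=L^2$ meets every column and lies in rows that no longer change. Hence $x_{L^2}>0$ if the machine accepts, and $x_{L^2}=0$ otherwise.

*The recurrence as a map.* For each triple of letters $(d,d',d'')$, consider the interval $[z,z+b^{-3}]$ with $z=d/b+d'/b^2+d''/b^3$. These intervals are disjoint, because the numbers $zb^3$ are distinct even integers. On each of them, define
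$$\tau_0(x)=bx-d,\qquad\tau_1(x)=f(d,d',d'').$$
Extend both functions to $I$, linearly between consecutive intervals and as constants beyond the outermost ones. They depend only on the machine.

Let $\tau=\tau_0+\delta\tau_1$. On each interval, $0\le\tau_0\le1-1/b$ and $0\le\delta\tau_1\le1/b$. It follows that $\tau(I)\subseteq[0,1]$. Since $x_t$ lies in the interval of $(d_t,d_{t+1},d_{t+2})$, equation (C.1) says that $x_{t+1}=\tau(x_t)$.

*The map as a game.* By Lemma 3.4, a fixed acyclic system represents $\gamma\tau_0$ and $\gamma\tau_1$ for a fixed rational $\gamma\in(0,1/2]$. Make $\theta_0=8/b$ available. Lemma 3.3(3) then makes $\theta_{k+1}=\theta_k^2/8$ available for $k=0,\dots,m-1$. By induction $\theta_k=8b^{-2^k}$, so $\theta_m/8=\delta$.

Applying Lemma 3.3(3) with $\theta_m$ to both symbols of $\gamma\tau_1$ represents $\gamma\delta\tau_1$. Lemma 3.3(1) then represents $(\gamma/4)\tau$. Make $\gamma/4$ available and apply Corollary 3.5 with $k=2m$. This represents a positive multiple of the $L^2$-fold iterate of $\tau$.

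Proposition 3.2, applied at $x_0$, gives an acyclic one-bit game with $O(m)$ world states whose value is a positive multiple of $x_{L^2}$. The construction takes time polynomial in $m$ and the input length.

*Consequences.* For a language in EXP, $m$ can be taken polynomial in the input length. This proves EXP-hardness.

By the time hierarchy theorem, some language is decidable in time $2^{O(k)}$ on inputs of length $k$, but not in time $O(2^k)$. For this language, $m=O(k)$, so the game has at most $Ck$ world states for a constant $C$. An algorithm with $\kappa=1/(2C)$ would decide the language in time $2^{k/2}\operatorname{poly}(k)$, a contradiction. ∎

### Proof of Proposition 4.2

The following problem is PSPACE-complete [21]. Given nonnegative integers $a_1,\dots,a_k,t$ in binary, decide whether
$$\exists z_1\,\forall z_2\,\exists z_3\cdots:\ \sum_iz_ia_i=t,\qquad z_i\in\{0,1\}.$$
Put $D=1+t+\sum_ia_i$ and define
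$$F_k(x)=\gamma\max\big(0,\tfrac1D-|x-\tfrac tD|\big),\qquad F_{i-1}(x)=\gamma\operatorname{op}_i\Big(F_i(x),\,F_i\big(\min(1,x+\tfrac{a_i}D)\big)\Big).$$
Here $\operatorname{op}_i$ is $\max$ if $z_i$ is existential and $\min$ if it is universal. These expressions have bounded length and bounded coefficients. By Lemma 3.4, an acyclic system of size $O(k)$ represents them for an absolute constant $\gamma$.

At a point $\sum_iz_ia_i/D$, the function $F_k$ equals $\gamma/D$ if the sum is $t$, and $0$ otherwise. So $F_0(0)$ equals $\gamma^{k+1}/D$ if the formula is true, and $0$ if it is false. By Proposition 3.2, an error of $\varepsilon=\gamma^{k+1}/(12D)$ suffices to distinguish the two cases. This number has polynomial bit length. ∎

### Proof of Theorem 4.3

*Counter machines.* Fix a counter machine [22]. Encode a configuration by a vector with an indicator $u_h\in\{0,1\}$ for each instruction $h$ and a coordinate $c_k$ for each counter. Let $H_1$ be the linear map that adds $\sum_hu_h$ to the input counter.

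Let $H_2$ perform one step, as follows. Start with the old counters and all new indicators zero, and add these contributions, each computed from the old vector.

- An instruction $h$ that increments $c_k$ adds $u_h$ to $c_k$ and to the indicator of its successor.
- An instruction $h$ that tests and decrements $c_k$ uses $g=\min(u_h,c_k)$. It subtracts $g$ from $c_k$, adds $g$ to the indicator of its nonzero branch, and adds $u_h-g$ to that of its zero branch.
- A halting instruction $h$ adds $u_h$ to its own indicator.

Both maps are built from linear combinations and minima, so they are positively homogeneous.

For words $w\in\{1,2\}^*$, let $v(\emptyset)$ be the initial configuration with zero counters, and let $v(dw)=H_d(v(w))$. Then $v(2^t1^n)$ is the configuration after $t$ steps on input $n$. The entries of $v(dw)$ lie in $[0,|w|+1]$.

*Words as ranges.* Put $\langle\emptyset\rangle=0$ and $\langle dw\rangle=(2d+\langle w\rangle)/5$. Let $J_0=\{0\}$, $J_1=[\frac25,\frac35]$ and $J_2=[\frac45,1]$, so that $\langle dw\rangle\in J_d$. Choose rational continuous piecewise linear functions $\chi_0,\chi_1,\chi_2,\tau:I\to I$ such that $\chi_d$ is $1$ on $J_d$ and $0$ on the other two sets, and $\tau(x)=5x-2d$ on $J_d$ for $d=1,2$.

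By Lemma 3.4, there is an integer $1/\gamma\ge2$ for which some system represents a vector of functions $F$, and a function $S_h$ for each instruction $h$, such that
$$F(x)=\gamma\Big(\chi_0(x)\,v(\emptyset)+\sum_{d=1}^2\max\big(0,\min(\chi_d(x),H_d(F(\tau(x))))\big)\Big),$$
$$S_h(x)=\gamma\Big(F_h(x)+S_h\big(\tfrac{4+x}5\big)\Big).$$
The first equation is read coordinatewise, and $F_h$ is the coordinate of the indicator $u_h$.

We claim that $F(\langle w\rangle)=\gamma^{|w|+1}v(w)$. This is immediate for the empty word. At $x=\langle dw\rangle$, only the term with index $d$ can be nonzero. By induction and homogeneity, $H_d(F(\tau(x)))=\gamma^{|w|+1}v(dw)$. Its entries lie in $[0,1]$, so the maximum and minimum leave them unchanged. This proves the claim.

Let $T_h(n)$ be the set of times at which the machine, on input $n$, is at instruction $h$. Since $S_h$ is bounded, unrolling its equation gives
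$$S_h(\langle1^n\rangle)=\sum_{t\ge0}\gamma^{t+1}F_h(\langle2^t1^n\rangle)=\sum_{t\in T_h(n)}\gamma^{2t+n+2}.\tag{C.2}$$

*Part 1.* Take a machine with an r.e.-complete halting set and a single halting instruction $h$. By (C.2), the game of Proposition 3.2 for $S_h$ and $x_0=\langle1^n\rangle$ has positive value exactly when the machine halts on $n$. Conversely, solving longer and longer truncations of a stopping game approximates its value with known error. Positivity of the value is therefore r.e.

*Part 2.* Take a machine that, on input $0$, sets a counter to $2$ and squares it forever by repeated addition, visiting $h$ once after each squaring. The visiting times satisfy $t_k=\Theta(2^{2^k})$, so $t_{k+1}/t_k\to\infty$. The sum (C.2) is then a Liouville number, and the value of the corresponding game is transcendental.

*Part 3.* There are disjoint r.e. sets $X_1,X_2\subseteq\mathbb N$ such that no decidable set contains $X_1$ and avoids $X_2$ [23]. Take a machine that reaches the halting instruction $h_j$ exactly on the inputs in $X_j$. Write $S_{h_j}=P_j-M_j$ and add the equations
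$$U(x)=\tfrac14\max\{P_1(x)+M_2(x),\ P_2(x)+M_1(x)\},$$
$$W(x)=\tfrac14\min_{y\in I}\Big(\big|y-\tfrac{2+x}5\big|+W(y)+U(x)\Big).$$
The second is admissible when the absolute value is written as a maximum of two affine functions. Add the zero symbol and consider the game $G(W,0,0)$.

Let Player 2 use the strategy from the proof of Lemma 2.2, with the following minimizers, which are valid by (A.2):

- $y=(0,0,0)$ in $q_0$;
- $y=(x,\frac{2+x}5,0)$ in $[W]$;
- $y=(x,0,0)$ in $[U]$.

Call a public state an *$n$-state* if its sequence of positions is $q_0$, then $n+1$ copies of $[W]$, then $[U]$. There are finitely many $n$-states. Whatever Player 1 does, their total probability is $4^{-(n+2)}$. At each of them, $x_t=\langle1^n\rangle$.

By (A.1), an optimal strategy of Player 1 has $g_t=0$ almost surely. At an $n$-state, the values of $B_{[U]}$ for the branches $j=1$ and $j=2$ differ by $\frac14(S_{h_1}-S_{h_2})(\langle1^n\rangle)$. By (C.2), this difference is positive for $n\in X_1$ and negative for $n\in X_2$. So at every $n$-state of positive probability, an optimal strategy picks $j=1$ with probability $1$ if $n\in X_1$, and with probability $0$ if $n\in X_2$.

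Suppose that some optimal strategy were computable. Given $n$, we could approximate the probabilities of all $n$-states until one is certified to be positive. We could then approximate the probability of $j=1$ at that state within $1/3$, and accept if the result exceeds $1/2$. This algorithm always halts, accepts all of $X_1$, and rejects all of $X_2$. That contradicts the choice of these sets. ∎
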